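# Whom Does the Hull Select? Cross Entropy and Phase Transitions in Convex Hull Client Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex hull client selection trains a federated model on the clients whose gradients are vertices of the convex hull of all gradients. It was proposed as a way to cover non-participating clients. We determine what it selects under Dirichlet label skew, with $C$ classes, $M$ clients and exact gradients. Let $q$ be the mean label distribution and $A$ the total concentration. The probability of selecting a client with label distribution $p$ passes from near zero to near one as $D(p)=A\,\mathrm{KL}(q\|p)$ crosses a short window around $\log M$. The reason is a reverse Chernoff inequality: the half-space depth of $p$ is at least $\kappa e^{-D(p)}$, where the explicit constant $\kappa$ is optimal for every Dirichlet law. This gives the expected number of selected clients within a polynomial factor for all $M$. We also find the exact exponential rate of $M$ at which the first client is discarded. In particular, uniform random points in a $d$-dimensional simplex cease to be in convex position at $e^{(\rho_1+o(1))d}$ points, where $\rho_1\approx0.203$.

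## I. Introduction

Federated learning (FL) trains one model on data held by many clients [2]. The model is often deployed on clients that never took part in training, and their distributions may differ from all those that were seen [3], [4].

Wu, Xu, Zeng, Wang and Liu [1] proposed a geometric response. The server forms the convex hull of the local gradients and selects the clients at its vertices. They offer two heuristic reasons. The vertices should have large total cross entropy with the other clients, and their hull should cover the gradients of unseen clients. Neither statement is proved there, and the number of selected clients is left undetermined. This leads to our question: **which clients does the convex hull select, how many are there, and when do they cover a non-participating client?**

**Motivation.** The image experiments in [1] use the standard Dirichlet label split [6]. In that model a client's population gradient is a linear function of its label distribution, so the question concerns a random polytope in a simplex. Two features make it difficult. The Dirichlet parameters used in FL are usually below one, so the law is not log-concave. Also, the first discarded client is a rare event among exponentially many clients, and the usual union bound misses its exponent.

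**Contributions.**

- We compare Dirichlet half-space depth with a cross entropy, with the optimal constant in the lower bound (Theorem 1).
- We show that hull selection behaves as a threshold on this cross entropy, and we count the selected clients for every $M$ (Theorem 2).
- We estimate the probability of covering a non-participating client even when it is exponentially small (Theorem 3). This yields the full phase diagram, including the convex position threshold (Theorem 4).

## II. Related Work

The gap between participating and non-participating clients is studied through a meta-distribution in [3], [4]. Agnostic FL [5] optimizes over mixtures of the participating distributions. These works do not analyze the rule of [1].

Dyer, Füredi and McDiarmid [7] located volume thresholds of random polytopes by comparing half-space depth with the Cramér transform. Brazitikos and Chasapis [8] proved such a comparison for log-concave measures. Pafis [9] obtained one with polynomial losses for uniform measures on convex bodies, and doubling properties of low-depth regions are studied in [10]. For the uniform simplex, Frieze, Pegden and Tkocz [11] showed that $e^{(\gamma-\varepsilon)d}$ points do not suffice to fill the volume, and conjectured that Euler's constant $\gamma$ is sharp. Our second transition $\rho_2$ is a threshold of this kind and equals $\gamma$ in that case. We claim no novelty for its location in the log-concave range.

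Vertex counts for uniform points in a polytope of fixed dimension are classical [12]. Convex position in growing dimension was studied for the ball by Bárány and Füredi [13]. Gaussian neighborliness thresholds come from exact angle formulas [14], and stochastic separation theorems [15] give sufficient conditions for other laws. To our knowledge, the exponent for convex position was not known even for the uniform simplex.

Lower bounds on Dirichlet tails arise in bandit theory. That of Riou and Honda [16] loses a factor exponential in the dimension. Belomestny, Ménard, Naumov, Tiapkin and Valko [17] obtain dimension-free Gaussian bounds, but require two of the parameters to exceed an absolute constant. Theorem 1 has no such restriction.

Several ingredients are borrowed. We pass from depth to hull membership by a theorem of Hayakawa, Lyons and Oberhauser [18]. Contours on which the integrand is real were used for simplex slicing by Tang [19], and the integral we arrive at is that of Zolotarev and Kanter [20]. Our score is a multiple of Bartlett's statistic [21], and the calculation in Lemma 1 is close to Ouimet's [22]. The averaging step in Theorem 3 is in the spirit of Maurey's empirical method [23].

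## III. Theoretical Framework

All proofs are given in the Appendix. Logarithms are natural, and $\psi=\Gamma'/\Gamma$.

### A. Preliminaries

There are $C\ge3$ classes, and $d=C-1$. Let $\Delta$ be the open simplex of label distributions. Fix $a\in(0,\infty)^C$ and put
$$A=\sum_y a_y,\qquad q=a/A,\qquad \mu=\mathrm{Dir}(a).$$
The participating clients are $\mathcal I_p=\{1,\dots,M\}$, with $M\ge2$. Client $0$ does not participate.

**Assumption 1 (Dirichlet label skew).** The label distributions $P_0,P_1,\dots,P_M$ are independent with law $\mu$. All clients share the same feature distribution given the label. Thus client $i$ has risk $R_i(\mathbf w)=\sum_yP_i(y)\ell_y(\mathbf w)$, where $\ell_y$ is the expected loss on class $y$. The server uses the exact gradients $\nabla R_i(\mathbf w)$ at a common model $\mathbf w$, and the class gradients $\nabla\ell_y(\mathbf w)$ are affinely independent.

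The gradients are then an injective affine image of the label distributions. The rule of [1] therefore takes the following form.

**Definition 1 (Hull selection and coverage).** The selected set and the coverage probability are
$$\mathcal V=\{i\in\mathcal I_p:P_i\notin\operatorname{conv}(P_j:j\in\mathcal I_p\setminus\{i\})\},\qquad \chi_M=\Pr\big(P_0\in\operatorname{conv}(P_1,\dots,P_M)\big).$$
Participating clients outside $\mathcal V$ are called *discarded*.

When client $0$ is covered, $R_0(\mathbf w)\le\max_{i\in\mathcal V}R_i(\mathbf w)$ for every model $\mathbf w$. By symmetry we have Efron's identity [24]
$$\mathbb E|\mathcal V|=M(1-\chi_{M-1}).\tag{1}$$

**Definition 2 (Score and depth).** Let $H(q,p)=-\sum_yq_y\log p_y$ be the cross entropy. The *score* of $p\in\Delta$ is
$$D(p)=A\big(H(q,p)-H(q,q)\big)=\sum_ya_y\log\frac{q_y}{p_y}.$$
Its *depth* is the infimum of $\mu(U)$ over closed half-spaces $U$ containing $p$. We write
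$$F(t)=\mu(D\le t),\qquad \bar F=1-F,\qquad \mathcal T_t=\{i\in\mathcal I_p:D(P_i)>t\}.$$

With $s=\min_yq_y$, define
$$\kappa=s\,\frac{\Gamma(A+1)}{\Gamma(As+1)\Gamma(A-As+1)}\,s^{As}(1-s)^{A-As},\qquad \Lambda=\frac{4d}{\kappa}.$$

### B. Which Clients Are Selected

**Theorem 1 (Optimal depth inequality).** Every closed half-space $U$ that meets $\Delta$ satisfies
$$\kappa\, e^{-D(U)}\le\mu(U)\le e^{-D(U)},\qquad D(U):=\min_{U\cap\Delta}D.$$
Moreover, for every $p\in\Delta$,
$$\kappa\, e^{-D(p)}\le\operatorname{depth}(p)\le e^{-D(p)}.$$
For every $a$, the constant $\kappa$ is the largest possible in both statements. It satisfies $\kappa\ge s/(3\sqrt{1+As})$.

*Remark 1.* The upper bounds are Chernoff bounds, so the content lies in the lower bounds. For $a=(1,\dots,1)$ they say that a half-space containing the point with barycentric coordinates $p$ has relative volume at least $d^d\prod_yp_y$. For $a=(\alpha,\dots,\alpha)$ we get $\Lambda\le12C^2\sqrt{1+\alpha}$, which does not deteriorate as $\alpha\to0$.

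**Theorem 2 (Hull selection as a score threshold).** The selection probability $\nu(p)=\Pr(1\in\mathcal V\mid P_1=p)$ satisfies
$$\big(1-e^{-D(p)}\big)^{M-1}\le\nu(p)\le\exp\big(1-Me^{-D(p)}/\Lambda\big).\tag{2}$$
Furthermore:

(a) $\ \mathbb E|\mathcal V\,\triangle\,\mathcal T_{\log M}|\le M(2+\log\Lambda)\sqrt{2/d}$.

(b) $\ e^{-1}M\bar F(\log M)\le\mathbb E|\mathcal V|\le2\Lambda M\bar F(\log M)$.

(c) For $0<\delta<1$, put $t_\delta=\log M-\log\big(\Lambda\log(eM/\delta)\big)$. Then $\mathcal V\subseteq\mathcal T_{t_\delta}$ with probability at least $1-\delta$.

*Remark 2.* For a symmetric split with $\alpha\le1$, the window in (2) has width $O(\log C)$, whereas the score has standard deviation of order $\sqrt C$. The two rules therefore disagree on an expected fraction $O(\log C/\sqrt C)$ of the clients, uniformly in $M$.

*Remark 3.* This confirms the cross entropy heuristic of [1] with the two arguments exchanged. Applied to labels, the objective in [1] ranks client $i$ by $\sum_jH(P_i,P_j)$. Its population version is
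$$\mathbb EH(p,P_0)=\sum_yp_y\big(\psi(A)-\psi(a_y)\big),$$
which is constant in $p$ for a symmetric split. The hull follows $\mathbb EH(P_0,p)=H(q,p)$.

**Corollary 1.** For every $a$ and $M$,
$$\Pr(\mathcal V\ne\mathcal I_p)\le M^2\,\mathbb Ee^{-D(P_0)}\le M^22^{-d/2},\qquad \mathbb E|\mathcal V|\le2\Lambda\sum_{j<d}\frac{(\log M)^j}{j!}.$$

### C. Coverage of Non-Participating Clients

By (1), Theorem 2(b) controls $1-\chi_M$. The next result controls $\chi_M$ itself.

**Theorem 3 (Small coverage probabilities).** We always have $\chi_M\ge\frac34F(\log M-\log\Lambda)$. Let $\sigma=\min\{1,1/\max_ya_y\}$, let $k\ge1$ be an integer with $2k+1\le\sigma A$, and let
$$r\ge1+\log M+\log\big(1+k(A+1)\big).$$
Then
$$\chi_M\le e^2F(r+1)+(Me^{-r})^k(1+kr)^d.$$

*Remark 4.* The hull has long spikes outside $\{D\le r\}$. In the regime of interest, almost all of its vertices lie far outside this set. The theorem shows that the spikes together add only a constant factor to its expected measure, apart from the error term.

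Now fix $\alpha>0$ and take $a=(\alpha,\dots,\alpha)$. Define
$$g(x)=\log\Gamma(x)+x-x\log x,\qquad \Sigma(\rho)=\min_{\beta>0}\{\beta\rho+g(\beta\alpha)\}-g(\alpha)\quad(\rho>0).\tag{3}$$
Put $\rho_2=\alpha(\log\alpha-\psi(\alpha))$.

**Theorem 4 (Three phases).** The function $\Sigma$ is strictly increasing and has a unique zero $\rho_1\in(0,\rho_2)$. Also $\Sigma(\rho)<\rho$ unless $\rho=\rho_2$. Let $C\to\infty$ and $(\log M)/C\to\rho\in(0,\infty)$. With probability tending to one:

1. If $\rho<\rho_1$, every client is selected.
2. If $\rho_1<\rho<\rho_2$, the number of *discarded* clients is $e^{C\Sigma(\rho)+o(C)}$.
3. If $\rho>\rho_2$, the number of *selected* clients is $e^{C\Sigma(\rho)+o(C)}$.

The coverage probability satisfies
$$e^{-C(\rho-\Sigma(\rho))+o(C)}=\begin{cases}\chi_M,&\rho<\rho_2,\\ 1-\chi_M,&\rho>\rho_2.\end{cases}$$

*Remark 5.* Below $\rho_1$, hull selection is full participation. Between $\rho_1$ and $\rho_2$ it discards a vanishing fraction of the clients. Above $\rho_2$ it keeps a vanishing fraction, and these cover almost every non-participating client. At $\alpha=1$, the union bound in Corollary 1 proves convex position only for $\rho<\frac12\log(4/e)\approx0.193$. The true threshold is $\rho_1\approx0.203$.

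**Corollary 2 (Selection increases the skew).** Let $\rho>\rho_2$, and let $\beta\in(0,1)$ be the minimizer in (3). Fix $\varepsilon>0$. With probability tending to one, all but a vanishing fraction of the selected clients have the following property. The empirical law of $(CP_i(y))_{y\le C}$ is within Kolmogorov distance $\varepsilon$ of the gamma law with mean one and shape $\beta\alpha$.

A typical participating client has shape $\alpha$. In this sense, selection lowers the Dirichlet parameter from $\alpha$ to $\beta\alpha$.

## IV. Methods

Theorem 2 suggests a rule that needs no convex hull.

**Cross entropy screening.** The server broadcasts $q$, and client $i$ returns the scalar $H(q,P_i)$. The server keeps $\mathcal T_{t_\delta}$. Under a fixed budget, it keeps the clients with the largest values instead.

**Proposition 1.** The set $\mathcal T_{t_\delta}$ has the same convex hull as $\mathcal I_p$ with probability at least $1-\delta$, and
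$$\mathbb E|\mathcal T_{t_\delta}|\le e\Lambda\log(eM/\delta)\,\mathbb E|\mathcal V|.$$
Moreover, let $w_1,\dots,w_M\ge0$ be aggregation weights that sum to one and depend only on the scores $D(P_1),\dots,D(P_M)$. Then for every fixed model $\mathbf w$,
$$\mathbb E\sum_iw_iR_i(\mathbf w)=\mathbb ER_0(\mathbf w).$$

Thus selecting extreme clients by their scores does not bias the objective for non-participating clients, even when the classes are imbalanced.

## V. Numerical Examples

We ran no training experiments. The table evaluates the thresholds of Theorem 4, including the values $\alpha=0.1$ and $0.5$ used in [1].

| $\alpha$ | $\to0$ | $0.1$ | $0.5$ | $1$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho_1$ (first discard) | $1/e$ | 0.279 | 0.219 | 0.203 | $1/(2e)$ |
| $\rho_2$ (coverage) | $1$ | 0.812 | 0.635 | 0.577 | $1/2$ |

The constant $2e$ in the last column is the one familiar from Gaussian polytopes [14].

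Corollary 1 is already informative at finite size. With 100 classes and one million clients, the hull selects every client with probability above $0.998$, whatever the Dirichlet parameters.

## VI. Conclusion

Under Dirichlet label skew, convex hull selection acts as a threshold on the cross entropy $H(q,P_i)$. It begins to discard clients, and later to cover new ones, at two distinct exponential scales. These results concern population label distributions and exact current gradients. Finite local samples, stale gradients and low-dimensional projections change the polytope and are not treated here. Coverage is also a guarantee for all models at once, so a particular model may serve an uncovered client well.

## Appendix

Write a point with law $\mu$ as $G/\sum_yG_y$, where the $G_y$ are independent gamma variables with shapes $a_y$ and scale one. Let $X_m$ denote a gamma variable with shape $m$ and scale one.

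For $z\in\Delta$, put $L_z(p)=\sum_yq_yp_y/z_y$. Then $L_z(z)=1$. Since $D$ is convex,
$$\nabla D(z)\cdot(p-z)=A\big(1-L_z(p)\big),\qquad L_z(p)\le1\ \Longrightarrow\ D(p)\ge D(z).\tag{4}$$
For $v>0$, the event $L_z\le v$ is the event $\sum_y(1-t_y)G_y\ge0$, where $t_y=q_y/(vz_y)$. Markov's inequality for the exponential of this sum gives
$$\mu(L_z\le v)\le\prod_yt_y^{-a_y}=v^Ae^{-D(z)}.\tag{5}$$

### A. Proof of Theorem 1

Write $U=\{p:c\cdot p\ge0\}$ with $c$ nonconstant and $\max_yc_y>0$. We may assume $c\cdot q<0$. Otherwise $D(U)=0$, and we apply that case to $\{c\cdot p\ge c\cdot q+\varepsilon\}\subset U$ and let $\varepsilon\downarrow0$.

**Step 1: the saddle point.** Using principal logarithms, set
$$\Phi(\lambda)=\sum_yq_y\log(1-\lambda c_y),\qquad\text{so that}\qquad \mathbb Ee^{\lambda c\cdot G}=e^{-A\Phi(\lambda)}$$
for $0\le\operatorname{Re}\lambda<1/\max_yc_y$. On this real interval $\Phi$ is strictly concave, has $\Phi'(0)>0$, and tends to $-\infty$ at the right end. Let $\lambda_0>0$ be its maximizer, and put $z_y=q_y/(1-\lambda_0c_y)$.

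From $\Phi'(\lambda_0)=0$ we get $c\cdot z=0$, and hence $\sum_yz_y=1$. Since $L_z(p)=1-\lambda_0c\cdot p$, we have $U=\{L_z\le1\}$. By (4),
$$D(U)=D(z)=A\Phi(\lambda_0).$$
Both upper bounds of the theorem now follow from (5) with $v=1$.

**Step 2: a positive integral formula.** Laplace inversion and conjugate symmetry give
$$\mu(U)=\frac1\pi\operatorname{Im}\int_{\lambda_0}^{\lambda_0+i\infty}e^{-A\Phi(\lambda)}\frac{d\lambda}{\lambda}.$$
In the upper half-plane the integrand is holomorphic. It is $O(|\lambda|^{-1-A'})$ at infinity, where $A'=\sum_{c_y\ne0}a_y>0$. Also
$$\Phi'(\lambda)=\sum_{c_y\ne0}\frac{q_y}{\lambda-1/c_y}$$
has negative imaginary part there.

For each $v>0$, the function $u\mapsto\operatorname{Im}\Phi(u+iv)$ therefore decreases strictly, from $\pi\sum_{c_y<0}q_y$ to $-\pi\sum_{c_y>0}q_y$. So there is a unique point $\lambda(v)$ at height $v$ where $\Phi$ is real. These points form a smooth curve. The curve extends smoothly to $\lambda(0)=\lambda_0$, by the implicit function theorem applied to $\operatorname{Im}\Phi(u+iv)/v$ and the fact that $\Phi''(\lambda_0)<0$.

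The derivative $\tau=\Phi'(\lambda(v))\lambda'(v)$ is real, and
$$1=\operatorname{Im}\lambda'(v)=\tau\operatorname{Im}(1/\Phi').$$
Hence $\tau>0$. We may thus parametrize the curve by $x=\Phi(\lambda)-\Phi(\lambda_0)\in[0,\infty)$. Let $\theta(x)=\arg\lambda$.

Move the contour to this curve. The horizontal connecting segment at height $v$ contributes $O(v^{-A'})$, which tends to zero. Since $\operatorname{Im}(d\lambda/\lambda)=d\theta$ and $\theta(0)=0$, integration by parts gives
$$\mu(U)e^{D(U)}=\frac A\pi\int_0^\infty e^{-Ax}\theta(x)\,dx.\tag{6}$$

**Step 3: a lower bound on the angle.** For $0<b<\pi$, define
$$W(b)=s\log\frac{\sin(sb)}{s\sin b}+(1-s)\log\frac{\sin((1-s)b)}{(1-s)\sin b}.$$
Since $t\cot t$ decreases on $(0,\pi)$, the function $W$ increases from $0$ to $\infty$. We claim that
$$\theta(x)\ge sW^{-1}(x)\qquad(x>0).\tag{7}$$

Fix a point $\lambda$ of the curve with argument $\theta>0$. The claim is trivial if $\theta\ge\pi s$, so assume $b:=\theta/s<\pi$. Put $\theta_y=\theta-\arg(1-\lambda c_y)$. The number $1/\lambda-c_y$ lies in the lower half-plane and has argument $-\theta_y$, with $\theta_y\in(0,\pi)$. Its imaginary and real parts give
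$$|1-\lambda c_y|=\frac{\sin\theta}{\sin\theta_y},\qquad c_y=\frac{\sin\theta}{|\lambda|}(\cot\theta-\cot\theta_y).$$
Since $\Phi(\lambda)$ is real, $\sum_yq_y\theta_y=\theta$. In particular, every $\theta_y\le b$.

For $\varphi\in(b,\pi)$, consider the positive real number
$$\lambda_\varphi=\frac{|\lambda|}{\sin\theta\,(\cot\theta-\cot\varphi)}.$$
It satisfies
$$1-\lambda_\varphi c_y=\frac{\cot\theta_y-\cot\varphi}{\cot\theta-\cot\varphi}=\frac{\sin\theta}{\sin\theta_y}\cdot\frac{\sin(\varphi-\theta_y)}{\sin(\varphi-\theta)}>0.$$
Therefore $\Phi(\lambda_\varphi)\le\Phi(\lambda_0)$, and
$$x\le\sum_yq_y\log\frac{\sin(\varphi-\theta)}{\sin(\varphi-\theta_y)}\le s\log\frac{\sin(\varphi-\theta)}{\sin(\varphi-b)}+(1-s)\log\frac{\sin(\varphi-\theta)}{\sin\varphi}.\tag{8}$$
The second inequality uses the convexity of $t\mapsto-\log\sin(\varphi-t)$ on $[0,b]$, together with $\sum_yq_y\theta_y=sb$.

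Now use the identity
$$\sin b\,\sin(\varphi-\theta)=\sin\theta\,\sin(\varphi-b)+\sin(b-\theta)\sin\varphi.$$
As $\varphi$ runs through $(b,\pi)$, the ratio of the two terms on the right runs from $0$ to $\infty$. Choose $\varphi$ so that this ratio is $s/(1-s)$. The right side of (8) then equals $W(b)$, which proves (7).

**Step 4: the constant.** By (6) and (7),
$$\mu(U)e^{D(U)}\ge\frac s\pi\int_0^\pi e^{-AW(b)}\,db.$$
The right side equals $\kappa$, by the identity
$$\frac1\pi\int_0^\pi J(b)^A\,db=\frac{\Gamma(A+1)}{\Gamma(As+1)\Gamma(A-As+1)},\qquad J(b)=\frac{\sin b}{\sin^s(sb)\,\sin^{1-s}((1-s)b)}.$$
To verify this identity, let $Y$ be the positive stable variable with $\mathbb Ee^{-tY}=e^{-t^s}$. Kanter's representation [20] states that $Y^{-s}$ has the law of $J(b)X_1^{1-s}$, with $b$ uniform on $(0,\pi)$ and independent of $X_1$. Take $A$-th moments and use $\mathbb EY^{-As}=\Gamma(A+1)/\Gamma(As+1)$.

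This proves the half-space bound. The depth bound follows because $D(U)\le D(p)$ whenever $p\in U$.

For optimality, choose $j$ with $q_j=s$. Let $p_j=1-\varepsilon$ and $p_y=\varepsilon q_y/(1-s)$ for $y\ne j$. The half-space on which the $j$-th coordinate is at least $1-\varepsilon$ contains $p$. As $\varepsilon\to0$, its measure is asymptotic to
$$\frac{\Gamma(A)\,\varepsilon^{A-As}}{\Gamma(As)\Gamma(A-As+1)},$$
while $e^{D(p)}\sim s^{As}((1-s)/\varepsilon)^{A-As}$. The product tends to $\kappa$.

Finally, put $u(x)=\Gamma(x+1)e^xx^{-x}$. This function is increasing, and Stirling's bound gives $u(x)\le3\sqrt{1+x}$. Hence
$$\kappa=\frac{s\,u(A)}{u(As)\,u(A-As)}\ge\frac{s}{3\sqrt{1+As}}.\qquad\blacksquare$$

### B. Proof of Theorem 2 and Corollary 1

**Lemma 1 (Law of the score).** Let $D=D(P_0)$, and define $Z$ by $\log Z(\beta)=\sum_yg(\beta a_y)-g(\beta A)$. For $\beta>0$,
$$\mathbb Ee^{(1-\beta)D}=\frac{Z(\beta)}{Z(1)},\qquad \frac{d\,\mathrm{Dir}(\beta a)}{d\mu}(p)=\frac{Z(1)}{Z(\beta)}e^{(1-\beta)D(p)}.\tag{9}$$
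There are nonnegative variables $Y$ and $Y'$ such that, with independent summands,
$$D\overset{\rm law}=X_{d/2}+Y,\qquad X_d\overset{\rm law}=D+Y'.$$
Consequently $D$ has a density bounded by $\sqrt{2/d}$, and
$$\bar F(t-u)\le e^u\bar F(t)\qquad(t\in\mathbb R,\ u\ge0).\tag{10}$$

*Proof.* Equation (9) follows from the Dirichlet integral. Binet's formula reads
$$-g'(x)=\log x-\psi(x)=\int_0^\infty e^{-xu}\omega(u)\,du,\qquad \omega(u)=1+\frac1{e^u-1}-\frac1u,$$
where $\omega$ increases from $1/2$ to $1$. Integrating $(\log Z)'$ from $1$ to $1+t$ gives, for $t\ge0$,
$$\log\mathbb Ee^{-tD}=-\int_0^\infty(1-e^{-tx})\,e^{-x}h(x)\frac{dx}x,\qquad h(x)=\sum_y\omega(x/a_y)-\omega(x/A).$$
Since $\omega(x/a_1)\ge\omega(x/A)$, we have $h\ge d/2$. Convexity gives $e^{x/a_y}-1\ge(e^{x/A}-1)/q_y$, so
$$h(x)=d+\sum_y\frac1{e^{x/a_y}-1}-\frac1{e^{x/A}-1}\le d.$$
The constant kernel $h\equiv m$ corresponds to $X_m$. The kernels $h-d/2$ and $d-h$ therefore define the required nonnegative infinitely divisible variables.

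The density of $X_{d/2}$ is at most $1$ for $d=2$, and at most $(\pi(d-2))^{-1/2}$ for $d\ge3$ by Stirling's bound. Both are at most $\sqrt{2/d}$. Finally, (10) holds for $X_1$ and is preserved by adding an independent variable. It holds for $D$ because $d/2\ge1$. $\square$

**Lemma 2 ([18, Theorem 14]).** Consider any probability law on $\mathbb R^d$ and a point $p$ of positive depth. If $n\ge3d/\operatorname{depth}(p)$, then the convex hull of $n$ independent samples contains $p$ with probability greater than $1-2^{-d}$.

*Proof of (2).* Client 1 is selected if no other participating client lies in $\{L_p\le1\}$. Together with (5), this gives the lower bound.

For the upper bound, let $n=\lceil3de^{D(p)}/\kappa\rceil\le\Lambda e^{D(p)}$. The other clients contain $\lfloor(M-1)/n\rfloor\ge M/n-1$ disjoint blocks of size $n$. By Theorem 1 and Lemma 2, each block fails to capture $p$ with probability at most $2^{-d}\le e^{-1}$. These failures are independent.

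*Proof of (a).* By (2) and the density bound, $\mathbb E|\mathcal V\triangle\mathcal T_{\log M}|/M$ is at most $\sqrt{2/d}$ times
$$\int_{\log M}^\infty Me^{-t}\,dt+\int_{-\infty}^{\log M}\min\{1,e^{1-Me^{-t}/\Lambda}\}\,dt=1+\log\Lambda+\int_0^\infty e^{1-e^u}du.$$
The last integral is at most one.

*Proof of (b).* If $D(p)>\log M$, then $\nu(p)\ge(1-1/M)^{M-1}\ge1/e$. This gives the lower bound. For the upper bound, take $X_1$ independent of $D$. By (2) and (10),
$$\mathbb E\nu(P_0)\le\Pr\big(Me^{-D}/\Lambda<1+X_1\big)\le\Lambda\,\mathbb E(1+X_1)\,\bar F(\log M)=2\Lambda\bar F(\log M).$$

*Proof of (c).* If $D(p)\le t_\delta$, then (2) gives $\nu(p)\le\delta/M$. Take a union bound over the clients.

*Proof of Corollary 1.* The first claim follows from $1-\nu(p)\le Me^{-D(p)}$ and $\mathbb Ee^{-X_{d/2}}=2^{-d/2}$. The second follows from (b) and the bound, valid for $t\ge0$,
$$\bar F(t)\le\Pr(X_d>t)=e^{-t}\sum_{j<d}\frac{t^j}{j!}\le e^{-t}(1+t)^d.\qquad\blacksquare\tag{11}$$

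### C. Proof of Theorem 3

If $D(p)\le\log(M/\Lambda)$, then $M\ge3d/\operatorname{depth}(p)$. Lemma 2 gives the lower bound.

For the upper bound, let $\mathcal K=\operatorname{conv}(P_1,\dots,P_M)$, so that $\chi_M=\mathbb E\mu(\mathcal K)$. Let $B=\{D\le r\}$, a compact convex subset of $\Delta$.

**Step 1: absorbing all but a few clients into $B$.** Let $G^{(i)}$ be the gamma vector of client $i$. For a $k$-subset $I\subseteq\mathcal I_p$, let $P_I$ be the normalization of $\sum_{i\in I}G^{(i)}$. It has law $\mathrm{Dir}(ka)$, whose score function is $kD$. By (11) applied to that law, the event
$$\mathcal E=\{P_I\in B\text{ for every }k\text{-subset }I\}$$
fails with probability at most $M^ke^{-kr}(1+kr)^d$. It remains to show that $\mathbb E[\mu(\mathcal K)\mathbf 1_{\mathcal E}]\le e^2F(r+1)$.

Write $x\in\mathcal K$ as a nonnegative combination of the $G^{(i)}$. While at least $k$ coefficients are positive, choose $k$ of them and subtract their minimum from each. Each step splits off a multiple of some $P_I$ and reduces the support. So on $\mathcal E$,
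$$x=w_0z+\sum_{i\in S}w_iP_i,\qquad z\in B,\quad |S|<k,\tag{12}$$
for a probability vector $w$.

**Step 2: the remaining clients lie beyond a tangent plane.** Since $2k+1\le\sigma A\le C$, hulls of fewer than $k$ points are $\mu$-null. Suppose that $x$ lies in none of these hulls and that $x\notin B$. By compactness, for the given $S$ we can choose (12) with $w_0$ maximal. Then $0<w_0<1$. Delete from $S$ the indices with $w_i=0$.

For $i\in S$, the point $z+\varepsilon(P_i-z)$ lies outside $B$ for all small $\varepsilon>0$. Otherwise we could use it in place of $z$ and increase $w_0$ to $w_0/(1-\varepsilon)$. By (4),
$$D(z)=r,\qquad L_z(P_i)\le1\quad(i\in S).\tag{13}$$

**Step 3: rounding the weights.** Put $n=k(A+1)$ and $v=1+1/A$, so that $v^A\le e$. Consider the function
$$N\mapsto N-\sum_{i\in S}\lfloor Nw_i\rfloor$$
of a real variable $N\ge0$. It starts at zero, tends to infinity, is right-continuous, and jumps only downward. It therefore takes the value $n$ at some $N$.

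For this $N$, put $m_i=\lfloor Nw_i\rfloor$ and $|m|=\sum_im_i$. Then
$$x=T_{S,m}(z'):=\frac{nz'+\sum_{i\in S}m_iP_i}{n+|m|},\qquad z'=\frac{Nw_0z+\sum_{i\in S}(Nw_i-m_i)P_i}{n}\in\Delta.$$
Since $Nw_0\ge n-k=n/v$, we have $z'\ge z/v$ coordinatewise. By (13), this gives $D(z')\le r+1$ and $L_{z'}(P_i)\le v$ for $i\in S$. Also $L_z(z')\le1$, so $D(z')\ge r$ by (4). Hence $z'$ belongs to
$$Q_S=\{p\in\Delta: r\le D(p)\le r+1,\ L_p(P_i)\le v\text{ for all }i\in S\}.$$
On $\mathcal E$, up to a null set, $\mathcal K\setminus B$ is therefore covered by the sets $T_{S,m}(Q_S)\setminus B$, where $1\le|S|<k$ and $m\in\mathbb Z_{\ge0}^S$.

**Step 4: summing the measures.** The density $f$ of $\mu$ is proportional to
$$e^{-(1-\sigma)D(p)}\prod_yp_y^{\sigma a_y-1},$$
and every exponent $\sigma a_y-1$ is nonpositive. Let $\eta=n/(n+|m|)$. Suppose that $p\in Q_S$ and $x=T_{S,m}(p)\notin B$. Then $x\ge\eta p$ coordinatewise and $D(x)\ge D(p)-1$. Thus $f(x)\le e\,\eta^{\sigma A-C}f(p)$.

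The Jacobian of $T_{S,m}$ is $\eta^{C-1}$, and $\sigma A-1\ge2k$. It follows that
$$\mu\big(T_{S,m}(Q_S)\setminus B\big)\le e\,\eta^{\sigma A-1}\mu(Q_S)\le e\,\mu(Q_S)\prod_{i\in S}(1+m_i/n)^{-2}.$$
The product sums over $m$ to at most $(1+n)^{|S|}$. By Fubini's theorem, independence and (5),
$$\mathbb E\mu(Q_S)\le F(r+1)\,e^{(1-r)|S|}.$$
Adding the contribution of $B$, we obtain
$$\mathbb E[\mu(\mathcal K)\mathbf 1_{\mathcal E}]\le eF(r+1)\sum_{j\ge0}\binom Mj\big((1+n)e^{1-r}\big)^j\le eF(r+1)\exp\big(M(1+n)e^{1-r}\big).$$
The hypothesis on $r$ makes the last factor at most $e$. $\blacksquare$

### D. Proof of Theorem 4 and Corollary 2

**The function $\Sigma$.** By Binet's formula, $\alpha(\log(\beta\alpha)-\psi(\beta\alpha))$ decreases strictly from $\infty$ to $0$ as $\beta$ increases. The minimizer in (3) is the unique $\beta$ at which this expression equals $\rho$. It equals one exactly when $\rho=\rho_2$, and it is less than one when $\rho>\rho_2$.

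Hence $\Sigma$ is continuous and strictly increasing, and $\Sigma(\rho)\le\rho$ with equality only at $\rho_2$. Stirling's formula gives $g(x)=\frac12\log(2\pi/x)+o(1)$ as $x\to\infty$. Taking $\beta=1/\rho$ shows that $\Sigma(\rho)\to-\infty$ as $\rho\to0$. This proves the claims about $\Sigma$ and $\rho_1$.

**Large deviations of the score.** By (9),
$$C^{-1}\log\mathbb Ee^{(1-\beta)D}\to g(\beta\alpha)-g(\alpha)\qquad(\beta>0).$$
The expectation is infinite for $\beta\le0$. The limit is smooth, and both it and its derivative diverge as $\beta\downarrow0$. By the Gärtner–Ellis theorem, $D/C$ satisfies a large deviation principle with the convex rate function $\rho-\Sigma(\rho)$. Therefore, whenever $t=\rho C+o(C)$,
$$e^{-C(\rho-\Sigma(\rho))+o(C)}=\begin{cases}F(t),&\rho<\rho_2,\\ \bar F(t),&\rho>\rho_2.\end{cases}\tag{14}$$
We have $\log\Lambda=O(\log C)$. Take $\delta=1/C$ from now on, so that $t_\delta=\log M-O(\log C)$.

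**The case $\rho<\rho_2$.** Put $\alpha_*=\min\{\alpha,1\}$, so that $\sigma A=\alpha_*C$. Apply Theorem 3 with
$$k=\lfloor(\alpha_*C-1)/2\rfloor,\qquad r=\log M+(9/\alpha_*)\log C.$$
For large $C$ its hypotheses hold, $9k/\alpha_*\ge4C$, and $1+kr\le C^3$. Hence
$$\tfrac34F\big(\log M-O(\log C)\big)\le\chi_M\le e^2F\big(\log M+O(\log C)\big)+C^{-C}.$$
Now (14) gives the formula for $\chi_M$.

By (1), the expected number of discarded clients is $e^{C\Sigma(\rho)+o(C)}$. Markov's inequality gives part 1 and the upper bound in part 2. By Theorem 2(c), with probability tending to one every client with score at most $t_\delta$ is discarded. The number of these clients is binomial with mean $e^{C\Sigma(\rho)+o(C)}$. This mean diverges when $\rho>\rho_1$, which completes part 2.

**The case $\rho>\rho_2$.** Theorem 2(b) and (14) give $\mathbb E|\mathcal V|=e^{C\Sigma(\rho)+o(C)}$. The formula for $1-\chi_M$ follows from (1), and the upper bound in part 3 follows from Markov's inequality.

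The size of $\mathcal T_{\log(MC)}$ is binomial with diverging mean $e^{C\Sigma(\rho)+o(C)}$. By (2), the expected number of its members that are discarded is at most $1/C$ times this mean. This gives the lower bound in part 3.

**Proof of Corollary 2.** Let $E\subset\Delta$ be the set of label distributions for which the stated Kolmogorov distance exceeds $\varepsilon$. Under $\mathrm{Dir}(\beta a)$, this set has probability at most $e^{-cC}$ for some $c>0$ and all large $C$. Indeed, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the independent gamma coordinates and a Chernoff bound to their sum. Since $\beta<1$, (9) gives
$$M\mu\big(E\cap\{D>t_\delta\}\big)\le Me^{-(1-\beta)t_\delta}\frac{Z(\beta)}{Z(1)}e^{-cC}=e^{C(\Sigma(\rho)-c)+o(C)}.$$
Markov's inequality, Theorem 2(c) and part 3 finish the proof. $\blacksquare$

### E. Proof of Proposition 1

The first claim is Theorem 2(c). By (10) and Theorem 2(b),
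$$\mathbb E|\mathcal T_{t_\delta}|\le\Lambda\log(eM/\delta)\,M\bar F(\log M)\le e\Lambda\log(eM/\delta)\,\mathbb E|\mathcal V|.$$

Every law $\mathrm{Dir}(\beta a)$ has mean $q$. So (9) gives $\mathbb E[(P_i-q)e^{-tD(P_i)}]=0$ for all $t\ge0$. Uniqueness of Laplace transforms of finite signed measures implies that $\mathbb E[P_i\mid D(P_i)]=q$. By independence, the same holds when we condition on all the scores. Thus $\mathbb E\sum_iw_iP_i=q=\mathbb EP_0$, and the risk is linear in the label distribution. $\blacksquare$
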